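\documentclass[onecolumn,prx,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prs}{\phi^{\rm RS}}
\newcommand{\Zv}{Z_{\rm v}}
\newcommand{\Ze}{Z_{\rm e}}

\begin{document}

\title{Full replica symmetry breaking in the bicoloring of random 3- and 4-uniform
hypergraphs just above the Kesten--Stigum threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the proper 2-colorings of Erd\H{o}s--R\'enyi $K$-uniform hypergraphs for $K=3$ and
$K=4$, when the average degree lies in a sufficiently small interval above the
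Kesten--Stigum threshold ($9/2$ and $49/3$ respectively). We prove that in this interval
the hypergraph is colorable with high probability and replica symmetry is fully broken.
For every $r$, the best bound with $r$ steps of replica symmetry breaking is strictly
larger than the entropy of colorings. The overlaps between colorings form a continuum:
there is $q_*>0$ such that every finite ultrametric array with entries in $[0,q_*]$ is
realized, to any fixed accuracy, by a fraction of the tuples of colorings that is not
exponentially small. At low enough temperature, every limiting overlap law of a minimizing
sequence of the M\'ezard--Parisi functional has an interval as its support. The proofs use
Gu's non-reconstruction theorem and Panchenko's formula for the free entropy.
\end{abstract}

\maketitle

\section{Introduction}

The cavity method~\cite{MP01} describes the solutions of a random constraint satisfaction
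problem (CSP) by a hierarchy of approximations. In the replica symmetric (RS) one, two
typical solutions have a single possible overlap. With one step of replica symmetry
breaking (1RSB) the solutions form clusters, and a second value of the overlap
appears~\cite{KMRSZ}. Each further step groups the clusters into larger ones. One speaks of
full replica symmetry breaking (FRSB) when no finite number of steps is enough.

The 1RSB picture has been established for several problems with constraints of large
arity~\cite{DSS,SSZ,NSS}. For a large class of models every level of the hierarchy gives an
upper bound on the free entropy~\cite{FL,PT}, and the infimum over all levels was recently
shown to be exact at positive temperature~\cite{OAI,PanIsing,PanPotts}. That formula does
not say how many levels are needed. Bartha, Sun and Zhang~\cite{BSZ} proved that one level is
not enough for regular NAE-SAT with large arity, far inside its unsatisfiable phase. Much
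more is known for the dense Sherrington--Kirkpatrick model. Its Parisi measure has infinite
support at zero temperature~\cite{ACZ}, and the support is an interval just below the critical
temperature~\cite{Zhou} and indeed at all lower positive temperatures~\cite{Lopatto}. Those proofs rest
on a scalar order parameter and on Parisi's partial differential equation. A sparse model
has neither.

Gabri\'e, Dani, Semerjian and Zdeborov\'a~\cite{GDSZ} identified a candidate for FRSB inside
the satisfiable phase of a sparse CSP. In their study of the $q$-coloring of $K$-uniform
hypergraphs two cases stood apart, namely $q=2$ with $K=3$ and $K=4$. There they found that
the RS phase ends continuously at the Kesten--Stigum threshold
\begin{equation}
\ell_0=\frac{(2^{K-1}-1)^2}{K-1}
\end{equation}
of the average degree $\ell$, and that the 1RSB solution is unstable at its own prediction
for the colorability threshold. They asked whether the solutions of such a problem are
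organized as in the FRSB phase of dense models, and called for rigorous results beyond
$\ell_0$. The second moment method also stops at this value~\cite{AM}. Gu~\cite{Gu} has since
proved that reconstruction and condensation do occur exactly at $\ell_0$.

We answer their question for $K\in\{3,4\}$ and $\ell_0<\ell\le\ell_0+\eps_0$, where
$\eps_0>0$ is a constant that we do not compute. Our first result is that in this range the
hypergraph is colorable and no finite number of steps gives the entropy of its colorings.
The second is that the colorings realize every finite ultrametric array of overlaps in an interval
$[0,q_*]$ at no exponential cost. The third is that at low temperature the order parameter of the
variational formula is continuous. We know of no earlier proof of FRSB in the satisfiable
phase of a sparse random CSP.

The main argument is as follows. Suppose that the order parameter jumps at some value $m$ of
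the Parisi parameter. Let the jump occur slightly before $m$ on a fraction $t$ of the cavity
sites, and slightly after $m$ on the others. To leading order, the cavity functional is then
minimal and stationary at both $t=0$ and $t=1$. We show that its fourth derivative in $t$ is
negative, which is incompatible with these two facts. The role of a quartic term goes back to
Parisi~\cite{Parisi80}, and excluding gaps near the critical point through the sign of a higher
derivative follows Zhou~\cite{Zhou}. The new difficulties come from the infinitely many
multi-overlaps of a sparse model~\cite{VB} and from the hard constraints.

Section~\ref{sec:model} defines the model and the cavity functional and states the results we
borrow. Section~\ref{sec:cavity} studies the cavity equations close to $\ell_0$. The theorems
are stated and proved in Sec.~\ref{sec:results} and discussed in Sec.~\ref{sec:discussion}. Four
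appendices contain the proofs of the technical estimates.

\section{Statistical physics formulation of hypergraph bicoloring}
\label{sec:model}

\subsection{Model}

Throughout, $K\in\{3,4\}$, $\ell\in[\ell_0,\ell_0+1]$ and $\beta\ge1$. The hypergraph has $N$
vertices and $\lfloor \ell N/K\rfloor$ hyperedges, which are independent uniform $K$-subsets.
For $\sigma\in\{\pm1\}^N$ let $\Ha(\sigma)$ be the number of monochromatic hyperedges, and let
$Z_N(\beta)=\sum_\sigma e^{-\beta\Ha(\sigma)}$. Thus $Z_N(\infty)$ counts the proper colorings.
The overlap is $R(\sigma,\sigma')=N^{-1}\sum_v\sigma_v\sigma'_v$. We write w.h.p.\ for ``with
probability tending to one as $N\to\infty$''. Set
\begin{equation}
c=1-e^{-\beta},\qquad \theta=\frac{c}{2^{K-1}-c},\qquad \rho=\ell(K-1)\theta^2,\qquad
\prs(\ell,\beta)=\ln2+\frac{\ell}{K}\ln(1-c\,2^{1-K}).
\end{equation}
The Kesten--Stigum line is $\rho=1$, and it meets $\beta=\infty$ at $\ell_0$.

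For finite $\beta$ let $\phi(\ell,\beta)=\lim_N N^{-1}\E\ln Z_N(\beta)$, which exists by (F1)
below, and let $s(\ell)=\lim_{\beta\to\infty}\phi(\ell,\beta)$. Changing one hyperedge changes
$\ln Z_N(\beta)$ by at most $\beta$. Hence $N^{-1}\ln Z_N(\beta)$ concentrates. For the same reason the limit is
unchanged in the \emph{Poisson model}, which has a Poisson number of hyperedges, each made of $K$ independent uniform vertices.

\subsection{Hierarchical trials and the cavity functional}

A \emph{trial} $\pi$ of depth $r\ge0$ consists of Parisi parameters
$0=m_0<m_1<\dots<m_r<m_{r+1}=1$ and a measurable magnetization $\mu:[0,1]^{r+1}\to[-1,1]$.
Let $(w_\alpha)_{\alpha\in\mathbb{N}^r}$ be the Ruelle probability cascade with parameters
$m_1,\dots,m_r$. We call $\alpha$ a state and write $\av{\cdot}$ for the average with weights $w_\alpha$.

A \emph{site} carrying $\pi$ has independent uniform marks at the nodes of the cascade tree,
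including its root. Its magnetization $\mu(\alpha)$ is $\mu$ evaluated on the marks along the
path to $\alpha$. Its spin in state $\alpha$ has law $p(\sigma,\alpha)=(1+\sigma\mu(\alpha))/2$.
Different sites are independent.

The \emph{star} consists of $d\sim{\rm Poisson}(\ell)$ hyperedges around a central vertex, with
$L=(K-1)d$ outer sites. The degree $d$ is regarded as a root mark. Put
\begin{equation}
W(\sigma)=\prod_{e=1}^d\Big(1-c\prod_{i=1}^{K-1}p_{ei}(\sigma,\alpha)\Big),\qquad
\Zv=\frac{W(+)+W(-)}{2},\qquad
\Ze=1-c\sum_{\sigma}\prod_{i=1}^Kp_i(\sigma,\alpha).
\end{equation}
The M\'ezard--Parisi functional is
\begin{equation}
\cP_\beta(\pi)=\ln2+\E\ln\av{\Zv}-\frac{\ell(K-1)}{K}\,\E\ln\av{\Ze}.
\label{eq:P}
\end{equation}
Depths $0$ and $1$ give the RS and 1RSB functionals, and $\mu=0$ gives $\prs$. At $\beta=\infty$
we admit all trials for which $\E\ln\av{\Ze}$ is finite. For these,
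$\cP_\infty=\lim_\beta\cP_\beta$ by monotone convergence. We drop the index $\beta$ when it is clear.

Let $k(u)=k$ for $u\in[m_k,m_{k+1})$. We use two standard properties of the
cascade~\cite{BS,PanBook}.

(C1) \emph{Genealogy.} Sample $n$ states. The depths of their last common ancestors have the
joint law of $(k(T_{ab}))_{a<b\le n}$, where $T$ is the Bolthausen--Sznitman genealogy. It starts
from $n$ singletons at $u=1$. As $u$ decreases, each group of $i\ge2$ of the $b$ current blocks
merges at rate $\frac{(i-2)!(b-i)!}{(b-1)!}\frac{du}{u}$, and $T_{ab}$ is the time at which two samples merge.
Each $T_{ab}$ is uniform on $[0,1]$. The total rate is $(b-1)du/u$, so a given sequence of mergers,
of sizes $i_1,i_2,\dots$ at times $u_1>u_2>\cdots$, has density
\begin{equation}
\prod_j\frac{(i_j-2)!\,(b_j-i_j)!}{(b_j-1)!}\;u_j^{\,i_j-2}.
\label{eq:density}
\end{equation}

(C2) \emph{Tilting.} Let $Z>0$ be a bounded function of the marks along a path, with
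$\E|\ln Z|<\infty$. Set $X_r=\ln Z$ and $X_{k-1}=m_k^{-1}\ln\E_ke^{m_kX_k}$, where $\E_k$
integrates the marks at depth $k$. Then $\E[\ln\av{Z}\mid\text{root marks}]=X_0$. After a
random automorphism of the tree, the weights $w_\alpha Z(\alpha)/\av{Z}$ form a cascade with the
same parameters, independent of the marks. The root marks keep their law. The other marks are now generated
downwards, independently at siblings, with density $e^{m_k(X_k-X_{k-1})}$ at depth $k$.

Let $P_T$ be the law on $\{\pm1\}^n$ of the spins of one site in $n$ states with genealogy $T$.
Its Fourier coefficients are the multi-overlaps $Q^{(n)}_T=\sum_ss_1\cdots s_nP_T(s)$ of $T$ and of its
subarrays. The \emph{order parameter} is the nondecreasing function
\begin{equation}
q(u)=\E\big(\E[\mu\mid\text{marks of depth}\le k(u)]\big)^2,\qquad Q_T^{(2)}=q(T_{12}).
\end{equation}
The \emph{overlap law} of $\pi$ is the law of $q(T_{12})$.

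Inserting a level whose mark is not used changes none of these quantities. Two trials can therefore be
put on one cascade. Their mixture $(1-t)\pi+t\pi'$ is the trial in which each site chooses between them
with a coin at the root. Its spin laws are $(1-t)P_T+tP'_T$.

\subsection{Known results}

(F1) For finite $\beta$, the limit $\phi(\ell,\beta)$ exists and equals $\inf_\pi\cP_\beta(\pi)$
\cite[Theorem 2.4]{PanPotts}. The trials in that paper have no root mark. Allowing one does not change the infimum,
by \eqref{eq:interp} below. We write $\Delta(\pi)=\cP_\beta(\pi)-\phi(\ell,\beta)\ge0$.

(F2) Broadcast a proper coloring on the Poisson Galton--Watson hypertree of mean degree $\ell_0$. Let $x_k$
be the mean square of the conditional magnetization of the root, given the tree and the colors at distance $k$. Then
$x_k\to0$. Moreover $\phi(\ell_0,\beta)=\prs(\ell_0,\beta)$ for finite $\beta$. These are cases of
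\cite[Theorems 1 and 2]{Gu}, whose proof is partly computer-assisted.

We also need the remainder in the interpolation of~\cite{FL,PT}. Consider the system on
pairs $(\sigma,\alpha)$ with weights $w_\alpha$, with ${\rm Poisson}(t\ell N/K)$ hyperedges, and with
${\rm Poisson}((1-t)\ell N)$ factors $1-c\prod_{i<K}p_i(\sigma_v,\alpha)$. Each factor has a uniform vertex $v$
and fresh sites. Differentiate the free entropy in $t$ and expand the logarithms. By (C2) the genealogy
keeps its law for every $t$, and one obtains
\begin{equation}
\cP(\pi)-\phi_N=\frac{\ell}{K}\int_0^1dt\sum_{n\ge1}\frac{c^n}{n}\,
\E\Big\langle\sum_{s\in\{\pm1\}^n}\big[\nu(s)^K-K\nu(s)P_T(s)^{K-1}+(K-1)P_T(s)^K\big]\Big\rangle_t .
\label{eq:interp}
\end{equation}
Here $\phi_N$ is the free entropy density of the Poisson model, and $\nu(s)$ is the fraction of vertices with
$(\sigma^1_v,\dots,\sigma^n_v)=s$. The square bracket is at least $|\nu(s)-P_T(s)|^K$. The same computation
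applies with two families of hyperedges that have different values of $c$.

\section{Cavity equations close to the Kesten--Stigum threshold}
\label{sec:cavity}

In this section $\beta$ is finite.

\subsection{The cavity map}

By (C2), tilting by $\Zv$ turns the central magnetization $\hat\mu=(W(+)-W(-))/(2\Zv)$ into a trial $\hat\pi$
with the same parameters. The equation $\hat\pi=\pi$ is the $r$-step cavity equation. If the sites of a
hyperedge carry $\pi_1,\dots,\pi_K$, then
\begin{equation}
\cC(\pi_1,\dots,\pi_K):=\E\ln\av{\Ze}=-\sum_{n\ge1}\frac{c^n}{n}\E_T\sum_s\prod_{i=1}^KP^i_T(s).
\label{eq:C}
\end{equation}
Adding to the star a hyperedge with sites $\pi_2,\dots,\pi_K$ changes $\E\ln\av{\Zv}$ by
$\cC(\hat\pi,\pi_2,\dots,\pi_K)$. Since $d$ is Poisson, it follows that
\begin{equation}
\frac{d}{dt}\cP\big((1-t)\pi+t\pi'\big)\Big|_{t=0}
=-\ell(K-1)\sum_{n\ge1}\frac{c^n}{n}\E_T\sum_s(\hat P_T-P_T)(P'_T-P_T)P_T^{K-2}.
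\label{eq:first}
\end{equation}
For $\pi'=\hat\pi$ we denote the right side by $-\cE(\pi)$, so that $\cE(\pi)\ge0$.

\subsection{Regular trials}

Let $\Lambda=2/(1-|\mu|)$ be the inverse of the smaller spin probability. A trial is
$(A,M,\delta)$-\emph{regular}, or simply regular, if
\begin{equation}
\E\Lambda^A\le M,\qquad \E\mu^2\le\delta .
\end{equation}
For two sequences of trials we write $\pi_j\sim\pi'_j$ if $\E_T\sum_s|P_{j,T}(s)-P'_{j,T}(s)|\to0$ for every $n$.

\begin{proposition}
\label{prop:regular}
For every $A\ge2$ there is $M=M(A)$ with the following property. Given $\delta>0$, let $\ell-\ell_0$ be small
enough and $\beta<\infty$ large enough. Let $(\pi_j)$ be a minimizing sequence for $\cP_\beta$, either among all trials or
among those of depth at most $r$. Then there are regular trials $\pi'_j$, with the same parameters as $\pi_j$, such that
$\pi'_j\sim\pi_j$, $\hat\pi'_j\sim\pi'_j$ and $\cP(\pi'_j)-\cP(\pi_j)\to0$. The conditions on $\ell$ and $\beta$ do not depend on $r$.
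\end{proposition}

The proof is in Appendix~\ref{app:regular}. In estimates on regular trials, $C$ may depend on $K,A,M$, and
$o_\delta(1)$ tends to zero with $\delta$ at fixed $A,M$. Both are uniform in $\ell$, in $\beta$ and in the trials,
whatever their depth. In statements about sequences of regular trials, $\beta$ may depend on $j$.

\subsection{Replica expansions}

Let $U=\prod_{e\le d}\min_i\Lambda_{ei}$. Then $W(\pm)\ge1/U$, so $\Zv\ge1/U$ and $\hat\Lambda\le2U$. Each
hyperedge has at least two outer sites. Hence $\E[U^{2A}|d]\le M^{2d}$ when all sites are regular.
Let $\Gamma_{k,d}^2$ be the supremum of $\E[(1-\Zv)^k|d]$ over $\beta$ and over stars with regular, possibly different, sites. Then
\begin{equation}
\Gamma_{k,d}\le CM^d(k+1)^{-A},\qquad \limsup_{\delta\to0}\Gamma_{k,d}^2\le\big(1-(3/4)^d\big)^k.
\label{eq:Gamma}
\end{equation}
The first bound uses only the condition on $\E\Lambda^A$.

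For $s\in\{\pm1\}^L$, let $y(s)$ and $z(s)$ be the values of $1-\Zv$ and $(W(+)-W(-))/2$ when the outer
magnetizations equal $s$. For signed measures $\nu_1,\dots,\nu_L$ on $\{\pm1\}^{n+k}$ define
\[
Y_{n,k}[\nu_1,\dots,\nu_L]=\sum_{(s_i^a)}\ \prod_{a\le n}z(s^a)\prod_{n<a\le n+k}y(s^a)\prod_{i\le L}\nu_i(s_i).
\]
Expanding $\ln\av{\Zv}$ and $\av{\Zv}^{-n}$ in powers of $\av{1-\Zv}$ gives
\begin{equation}
\E\ln\av{\Zv}=-\sum_{k\ge1}\frac1k\E\,Y_{0,k}[P_T,\dots,P_T],\qquad
\hat Q^{(n)}_T=\sum_{k\ge0}\binom{n+k-1}{k}\E\big[Y_{n,k}[P_{T'},\dots,P_{T'}]\,\big|\,T\big].
\label{eq:series}
\end{equation}
In the second formula $T'$ has $n+k$ samples, and we condition on the ancestor depths of the first $n$.
That formula uses the fact that tilting preserves the law of these depths.

For two trials put $D_T=P'_T-P_T$, $\bar P_T=(P_T+P'_T)/2$ and $\chi_T^2=\sum_sD_T^2/\bar P_T\le4$. By H\"older's
inequality, $Y_{0,k}\le\Gamma_{k,d}^2$ for every $T$ when its arguments are spin laws of regular trials. Suppose now that
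$i$ of the arguments are $D_T$, for regular $\pi,\pi'$. Writing $D_T=(D_T/\bar P_T)\bar P_T$ and using Cauchy--Schwarz, we get
\begin{equation}
|Y_{n,k}|\le\Gamma_{k,d}\,\chi_T^{\,i}.
\label{eq:multi}
\end{equation}
The hyperedge term obeys the same bounds with $d=1$, because $\Ze\ge1/\min(\Lambda_1,\Lambda_2)$. In particular,
\begin{equation}
\cP(\pi)=\ln2+\sum_{n\ge1}\E_TG_n(P_T),\qquad |G_n(P_T)|\le Cn^{-A}\quad\text{for regular $\pi$ and all $T$},
\label{eq:G}
\end{equation}
where each $G_n$ is Lipschitz, uniformly in $\ell$ and $\beta$. For regular trials and all $T$ we also have
\begin{equation}
M^{-n/A}\le P_T(s)\le\E(1-1/\Lambda)^n\le Cn^{-A},\qquad \sum_s|P_T(s)-2^{-n}|\le n\sqrt\delta .
\label{eq:Pbounds}
\end{equation}
The lower bound is Jensen's inequality and the upper bound is H\"older's.

\subsection{The overlap controls the multi-overlaps}

For $p\in\{2,4\}$ define
\begin{equation}
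H^{(p)}_n(\pi,\pi')=\E_T\sum_{s\in\{\pm1\}^n}\big|P_T(s)^{1/p}-P'_T(s)^{1/p}\big|^p,\qquad
\dist_p(\pi,\pi')^p=\sup_{n\ge1}n^{-B}H_n^{(p)}(\pi,\pi').
\end{equation}
The integer $B\ge3$ is fixed in Appendix~\ref{app:cone}, and we always take $A>4B$. The quantity $H_n^{(p)}\le2$ is an
$f$-divergence between the two laws of $(T,s)$. It is therefore jointly convex and decreases under Markov kernels. Its
$p$-th root is a metric. The relation $\pi_j\sim\pi_j'$ is equivalent to $\dist_p(\pi_j,\pi'_j)\to0$. Since
$|x-x'|\le p|x^{1/p}-x'^{1/p}|\max(x,x')^{1-1/p}$, we have, with an absolute constant,
\begin{equation}
\E_T\chi_T^p\le C\,H_n^{(p)}\le C\,n^B\dist_p(\pi,\pi')^p .
\label{eq:chi}
\end{equation}

\begin{lemma}
\label{lem:descent}
Let $\pi_j$ be regular, with $\Delta(\pi_j)=o(\eps_j)$ and $\dist_2(\pi_j,\hat\pi_j)^2=O(\eps_j)$. Then for every $n$, both
$\E_T\sum_s(\hat P_{j,T}-P_{j,T})^2$ and $H^{(4)}_n(\pi_j,\hat\pi_j)$ are $o(\eps_j)$.
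\end{lemma}

\begin{proof}
We have $\E\hat\Lambda^A\le2^A\E\av{U^A}\av{U}\le2^A\E U^{A+1}\le C$. Thus \eqref{eq:multi} and the first bound in \eqref{eq:Gamma} apply to
mixtures of $\pi$ and $\hat\pi$, with a larger $M$. By \eqref{eq:chi}, the second derivative of $\cP((1-t)\pi+t\hat\pi)$ is at most
$C\dist_2(\pi,\hat\pi)^2$. Since $\Delta\ge0$ along the mixture,
\[
\cE(\pi)\le\Delta(\pi)/t+Ct\dist_2(\pi,\hat\pi)^2\qquad(0<t\le1).
\]
Hence $\cE(\pi_j)=o(\eps_j)$. Both claims now follow from the lower bound in \eqref{eq:Pbounds}.
\end{proof}

The next statement is proved in Appendix~\ref{app:cone}. The norms $\|\cdot\|_4$ are taken over the genealogy.

\begin{proposition}
\label{prop:cone}
There are $B,A_0,C_0$, depending only on $K$, such that the following holds for $A\ge A_0$ and $\delta$ small in terms of $A$ and $M$.

(i) For regular $\pi,\pi'$ one has $\dist_2(\hat\pi,\hat\pi')\le C\dist_2(\pi,\pi')$.

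(ii) Let $\pi_j,\pi'_j$ be regular and $0<\eps_j\le1$. Suppose that $H^{(4)}_n(\pi_j,\pi'_j)\le2n^2\eps_j$ for all $n,j$, and that
$H_n^{(4)}(\pi_j,\hat\pi_j)+H_n^{(4)}(\pi'_j,\hat\pi'_j)=o(\eps_j)$ for each $n$. Then
\begin{align}
\dist_4(\pi_j,\pi'_j)&\le C_0\|q'_j-q_j\|_4+o(\eps_j^{1/4}),\label{eq:cone1}\\
\|Q'^{(n)}_j-Q^{(n)}_j\|_4&\le o_\delta(1)\|q'_j-q_j\|_4+o(\eps_j^{1/4})\qquad(n<A-B,\ n\ne2).\label{eq:cone2}
\end{align}
\end{proposition}

\section{Results}
\label{sec:results}

\subsection{Statements}

For $K\in\{3,4\}$ there are $\eps_0>0$ and $\beta_0<\infty$ such that the following three theorems hold for every
$\ell\in(\ell_0,\ell_0+\eps_0]$.

\begin{theorem}[No finite number of steps is exact]
\label{thm:finite}
The hypergraph is w.h.p.\ colorable, $N^{-1}\ln Z_N(\infty)\to s(\ell)$ in probability, and
$0<s(\ell)<\prs(\ell,\infty)$. For every $r\ge0$,
\[
\inf\{\cP_\infty(\pi):\ \pi\text{ has depth at most }r\}>s(\ell).
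\]
The same strict inequality holds for $\cP_\beta$ and $\phi(\ell,\beta)$ at every finite $\beta\ge\beta_0$ with $\rho>1$.
\end{theorem}

An array $(R_{ab})_{a\ne b}$ is ultrametric if it is symmetric and $R_{ac}\ge\min(R_{ab},R_{bc})$ for distinct $a,b,c$.

\begin{theorem}[A continuous hierarchy of colorings]
\label{thm:geometry}
There is $q_*(\ell)>0$, tending to $0$ as $\ell\downarrow\ell_0$, with the following property. Let $(R_{ab})_{a\neq b\le n}$ be an
ultrametric array with entries in $[0,q_*]$, and let $\eta,\zeta>0$. Then w.h.p.\ at least $e^{-\zeta N}Z_N(\infty)^n$ of the
$n$-tuples of proper colorings satisfy $|R(\sigma^a,\sigma^b)-R_{ab}|\le\eta$ for all $a\ne b$.
\end{theorem}

In particular, by the symmetry between the two colors, every overlap in $[-q_*,q_*]$ carries the full entropy of pairs of colorings.
At $\ell=\ell_0$ only the overlap $0$ does, by Lemmas~\ref{lem:entropy} and~\ref{lem:overlap}. This way of describing the
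geometry is that of Subag's multisamplable overlaps~\cite{Subag}.

\begin{theorem}[The support of the order parameter is an interval]
\label{thm:order}
Let $\beta\in[\beta_0,\infty)$ satisfy $\rho>1$, and let $\cP_\beta(\pi_j)\to\phi(\ell,\beta)$. Every subsequential weak limit of the overlap
laws of the $\pi_j$ has support $[0,\bar q]$ for some $\bar q>0$. The same holds for every weak limit of such limiting laws along a sequence $\beta\to\infty$.
\end{theorem}

\subsection{A gap in the overlaps is unstable}

We fix $A$ as in Appendix~\ref{app:fourth}, then $M=M(A)$, then $\delta$ small enough, and finally $\eps_0$ and $\beta_0$ so that
Proposition~\ref{prop:regular}, Lemma~\ref{lem:entropy} and \eqref{eq:kappa} apply. From now on $\ell\le\ell_0+\eps_0$ and
$\beta_j\in[\beta_0,\infty)$.

\begin{proposition}
\label{prop:rigid}
Let $\pi^0_j,\pi^1_j$ be regular trials, and let $I_j\subset[0,1)$ be intervals of length $\eps_j\to0$. Suppose that:

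(a) $P^0_{j,T}=P^1_{j,T}$ whenever no entry of $T$ lies in $I_j$, and $q^1_j-q^0_j$ equals a constant $g_j$ on $I_j$;

(b) $\Delta(\pi^i_j)=o(\eps_j)$ and $\dist_2(\pi^i_j,\hat\pi^i_j)^2=O(\eps_j)$ for $i=0,1$.

\noindent Then $g_j\to0$.
\end{proposition}

\begin{proof}
Drop the index $j$ and let $f(t)=\Delta((1-t)\pi^0+t\pi^1)\ge0$. By (b), $f(0)$ and $f(1)$ are $o(\eps)$.

Consider \eqref{eq:first} for $f'(0)$. For $n$ samples, $P_T^1-P_T^0$ vanishes outside an event of probability at most $n^2\eps$. By
Lemma~\ref{lem:descent} and Cauchy--Schwarz, each term of the series is $o(\eps)$. By \eqref{eq:Pbounds}, the $n$-th term is also at most
$Cn^{2-A}\eps$ in absolute value. Thus $f'(0)=o(\eps)$, and likewise $f'(1)=o(\eps)$.

By (a) and Lemma~\ref{lem:descent}, Proposition~\ref{prop:cone}(ii) applies, with $\|q^1-q^0\|_4^4=\eps g^4$. In Appendix~\ref{app:fourth} we deduce that
\begin{equation}
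f''''(t)\le-\eps g^4+o(\eps)\qquad\text{uniformly in }t\in[0,1].
\label{eq:fourth}
\end{equation}
Cubic Hermite interpolation gives, for some $t\in(0,1)$,
\[
0\le f(\tfrac12)=\frac{f(0)+f(1)}2+\frac{f'(0)-f'(1)}8+\frac{f''''(t)}{384}\le-\frac{\eps g^4}{384}+o(\eps).\qedhere
\]
\end{proof}

\subsection{Continuity of the order parameter}

Call a sequence of regular trials \emph{optimal} if $\Delta(\pi_j)\to0$ and $\hat\pi_j\sim\pi_j$. Along a subsequence, $q_j$ converges to a
nondecreasing function $q$ at all continuity points of $q$.

\begin{proposition}
\label{prop:cont}
Every such limit $q$ of an optimal sequence is continuous on $(0,1)$ and satisfies $q(0+)=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: moving the Parisi parameters.} Let $I=[u_-,u_+)$ have length $\eps$, with $u_+<1$, and let $u\in I$. Define $\pi^{(u)}$ by moving
the parameters in $[u_-,u]$ to $u_-$ and those in $(u,u_+)$ to $u_+$. Levels with equal parameters are merged, with the root if $u_-=0$.
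The trial $\pi^{(u)}$ is regular if $\pi$ is. Its spin law at $T$ is $P_{T^{(u)}}$, where $T^{(u)}$ is $T$ with all entries in $I$ replaced by $u$.

Fix $n$ and take $u$ uniform in $I$. By \eqref{eq:density}, two mergers fall in $I$ with probability $O(\eps^2)$. When exactly one does,
the density varies by $O(\eps)$ as that merger moves in $I$. So $T^{(u)}$ and $T$ are at total variation distance $O(\eps^2)$. This distance is
also at most $n^2\eps$ for every $n$. By \eqref{eq:G}, uniformly over regular trials,
\[
\frac1\eps\int_I\Delta(\pi^{(u)})\,du=\Delta(\pi)+o(\eps).
\]
We let $\eps_j\to0$ so slowly that $\Delta(\pi_j)$ and $\dist_2(\pi_j,\hat\pi_j)^2$ are $o(\eps_j)$. Since $\Delta\ge0$, each third of $I_j$
then contains a point $u$ with $\Delta(\pi_j^{(u)})=o(\eps_j)$.

Suppose that a regular trial $\pi'_j$ has the same spin laws as $\pi_j$ whenever $T$ avoids $I_j$. Then $\dist_2(\pi_j,\pi'_j)^2\le\eps_j$.
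By Proposition~\ref{prop:cone}(i) and the triangle inequality, $\dist_2(\pi'_j,\hat\pi'_j)^2=O(\eps_j)$. This gives the second half of (b) for all the trials used below.

\emph{Step 2: no jump in $(0,1)$.} Suppose that $q$ jumps by $g>0$ at $m$. Center $I_j$ at $m$, and let $\eps_j\to0$ slowly enough that
$q_j(m+\eps_j/6)-q_j(m-\eps_j/6)\ge g/2$. Take $\pi^i_j=\pi_j^{(u_i)}$, where $u_0$ and $u_1$ are given by Step 1 in the first and last thirds of $I_j$.
Then $g_j\ge g/2$, which contradicts Proposition~\ref{prop:rigid}.

\emph{Step 3: symmetry between the colors.} Let $\pi_j^-$ have magnetization $-\mu$. It has the same order parameter as $\pi_j$, and the cavity map
commutes with this flip. Equation \eqref{eq:cone1} with $\eps_j=1$ gives $\pi_j^-\sim\pi_j$. By \eqref{eq:G} and Proposition~\ref{prop:cone}(i), the
mixtures $(\pi_j+\pi_j^-)/2$ form an optimal sequence with the same $q_j$. We may therefore assume that $\mu=\xi\mu_0$, where the root mark contains a fair
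sign $\xi$ on which $\mu_0$ does not depend.

\emph{Step 4: no jump at $0$.} Suppose that $q(0+)=g>0$. Take $I_j=[0,\eps_j)$, with $\eps_j\to0$ slowly enough that $q_j(\eps_j/2)\ge g/2$, and drop the index $j$. Let $\pi^1=\pi^{(u)}$,
with $u$ given by Step 1 in the last third of $I$. Let $\pi^0$ be obtained from $\pi^1$ by moving $\xi$ from the root to a level with parameter $\eps$.
Then $q^0=0$ on $I$, so (a) holds with $g_j\ge g/2$. Proposition~\ref{prop:rigid} gives a contradiction once we show that $\cP(\pi^0)\le\cP(\pi^1)+o(\eps)$.

Let $X$ and $X^{\rm e}$ be the expectations of $\ln\av{\Zv}$ and $\ln\av{\Ze}$ for $\pi^1$, given the root marks. By (C2), passing to $\pi^0$ replaces
$X$ by $\eps^{-1}\ln\E_\xi e^{\eps X}$, and similarly for $X^{\rm e}$. For all signs, $|X|\le\E[\ln U\mid\text{root marks}]$. This bound does not depend on the signs and has bounded
moments, and there is a similar one for $X^{\rm e}$. Hence
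\begin{equation}
\cP(\pi^0)-\cP(\pi^1)=\frac\eps2\Big[\E\operatorname{Var}_\xi X-\frac{\ell(K-1)}K\E\operatorname{Var}_\xi X^{\rm e}\Big]+O(\eps^2).
\label{eq:var}
\end{equation}

Expand $X=\sum_SX_S\xi_S$ and $X^{\rm e}=\sum_SX^{\rm e}_S\xi_S$ in products of the signs. Only even sets occur, because a global flip preserves $\Zv$ and $\Ze$.
Share each $X_S^2$ among the hyperedges $e$ in the proportions $|S\cap e|/|S|$. If $S\cap e=J$, then $|S|\ge|J|^+$, the smallest even integer not less than $|J|$.
By (C2), $X$ is a term that does not involve the sites of $e$, plus $\tilde X^{\rm e}$. Here $\tilde X^{\rm e}$ is defined as $X^{\rm e}$, with the first site
carrying $\hat\pi^1$. Parseval's identity in the signs outside $e$ and the Poisson law of $d$ give
\begin{equation}
\E\operatorname{Var}_\xi X\le\ell\sum_{\emptyset\ne J\subset\{2,\dots,K\}}\frac{|J|}{|J|^+}\,
\E\big(\E_{\xi_2,\dots,\xi_K}[\tilde X^{\rm e}\xi_J]\big)^2 .
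\label{eq:ES}
\end{equation}
With $X^{\rm e}$ in place of $\tilde X^{\rm e}$, the right side would be
\[
\ell\sum_{S\ne\emptyset}\frac{|S\setminus\{1\}|}{|S|}\E(X^{\rm e}_S)^2=\frac{\ell(K-1)}K\E\operatorname{Var}_\xi X^{\rm e},
\]
by symmetry between the $K$ sites. It remains to see that this replacement costs $o(1)$.

Expand the two factors of the square in \eqref{eq:ES} as in \eqref{eq:C}, with $n$ and $n'$ samples. By \eqref{eq:Pbounds} for the second site, the $(n,n')$ term is
at most $C(n+n')^{-A}$. The first site enters this term linearly, through its spin law for two independent genealogies joined at the root.
With probability $1-O(\eps)$ both genealogies avoid $I$. We may then join them at a uniform time in $I$, since $k(u)=0$ on $I$. By \eqref{eq:density}, the
resulting genealogy has density $O(1/\eps)$ with respect to the genealogy of $n+n'$ samples. Lemma~\ref{lem:descent} for $\pi^1$ and Cauchy--Schwarz show that the term changes by $o(1)$.
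So the bracket in \eqref{eq:var} is at most $o(1)$.
\end{proof}

\subsection{Proofs of the theorems}

We first check that the limit $q$ is not zero. Take $r=1$ and $m_1=1/2$, and let $\mu=\pm x$ according to a fair sign at depth one. As a function of the outer magnetizations, the normalized
$\Zv$ has coefficient $-\theta$ for a pair of sites in the same hyperedge, and $\theta^2$ for any other pair. For $\Ze$ every pair has coefficient $-\theta$.
For $\beta\le\infty$ and small $x$, (C2) gives
\[
\cP_\beta=\prs-\frac{x^4}{8}\big[\rho^2+(K-2)\rho-(K-1)\rho\big]+O(x^6)=\prs-\frac{x^4}8\rho(\rho-1)+O(x^6).
\]
Hence $\phi<\prs$ when $\rho>1$, and $s(\ell)<\prs(\ell,\infty)$ for $\ell>\ell_0$.

Now take an optimal sequence, either with $\beta$ fixed and $\rho>1$, or with $\beta_j\to\infty$. We have $|Q^{(1)}|^2\le q_j(1/2)$, and
$|Q_T^{(n)}|^2\le q_j(\max_{b>1}T_{1b})$ for $n\ge2$. If $q$ vanished on $(0,1)$, all spin laws would become uniform, and \eqref{eq:G} would give
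$\cP(\pi_j)-\prs\to0$. This is impossible. By Proposition~\ref{prop:cont},
\begin{equation}
q\text{ is continuous on }(0,1),\qquad q(0+)=0,\qquad 0<q(1-)\le\delta .
\label{eq:final}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Proposition~\ref{prop:regular} replaces a minimizing sequence by an optimal one with the same limiting overlap law. This is the law of $q(T_{12})$, whose support is
$[0,q(1-)]$ by \eqref{eq:final}. For the last assertion take a diagonal sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Colorability and the convergence to $s(\ell)>0$ are proved in Lemma~\ref{lem:entropy}. Let $\phi_r(\beta)$ be the infimum of $\cP_\beta$ over depths at most $r$.
By (F1), $\phi_r(\beta)\ge\phi(\ell,\beta)$ and $\phi_r(\infty)\ge s(\ell)$. Suppose that $\phi_r(\infty)=s(\ell)$. Since $\cP_\beta(\pi)\to\cP_\infty(\pi)$, we get
$\phi_r(\beta)-\phi(\ell,\beta)\to0$. Proposition~\ref{prop:regular} then provides an optimal sequence of depth at most $r$ with $\beta_j\to\infty$.
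Its limit $q$ takes at most $r+1$ values, contrary to \eqref{eq:final}. The same argument applies at fixed $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
Choose an optimal sequence with $\beta_j\to\infty$, $\Delta(\pi_j)\le\beta_j^{-3}$ and $q_j\to q$, and set $q_*=q(1-)$. Since $\delta$ can be taken arbitrarily small as
$\ell\downarrow\ell_0$, we can arrange that $q_*\to0$.

By \eqref{eq:density}, every ultrametric array with entries in $[0,1]$ is in the support of $T$. By \eqref{eq:final}, there is therefore $p_0>0$ such that, for all large $j$,
\[
\mathbb{P}\big(|q_j(T_{ab})-R_{ab}|\le\eta/4\ \text{ for all }a\ne b\big)\ge p_0 .
\]
Fix a large $j$ and write $\beta=\beta_j$. For large $N$, the two-replica term of \eqref{eq:interp} gives a $t\ge1-\beta^{-2}$ such that
$\E\av{|R(\sigma^1,\sigma^2)-q_j(T_{12})|^K}_t\le C/\beta$. Let $\Omega$ be the set of $n$-tuples of configurations whose overlaps are within $\eta/2$ of $(R_{ab})$.
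It follows that $\E\av{1_\Omega}_t\ge p_0/2$.

W.h.p.\ the system at time $t$ differs from the Poisson model by at most $CN\beta^{-2}$ factors, each in $[e^{-\beta},1]$. Let $Z_\Omega$ be the total Boltzmann weight of
$\Omega$ in that model. With probability bounded away from zero,
\[
N^{-1}\ln Z_\Omega\ge n\phi(\ell,\beta)-Cn/\beta .
\]
One hyperedge changes $\ln Z_\Omega$ by at most $n\beta$. So after increasing $C$ this bound holds w.h.p., and also in the original model.

Let $\eta'\le\eta/8$. By Lemma~\ref{lem:entropy}, for large $\beta$ the tuples with a component farther than $\eta'N$ from all proper colorings have weight at most
$ne^{-\gamma N}Z_N(\beta)^n$. As $\gamma$ does not depend on $\beta$, this is less than $Z_\Omega/2$ when $j$ is large. Each tuple has weight at most one, so at least $Z_\Omega/2$ tuples of
$\Omega$ remain. Replace each of their components by a nearest proper coloring. This changes the overlaps by at most $4\eta'\le\eta/2$. The map is at most $e^{nNh(\eta')}$-to-one,
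where $h$ is the binary entropy. Since $\phi(\ell,\beta)\ge s(\ell)$, the theorem follows by taking $\eta'$ small and then $j$ large.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We comment on the scope of these results.
\begin{itemize}
\item They confirm, just above $\ell_0$, the FRSB structure suggested in~\cite{GDSZ}. The two values $K=3,4$ enter through (F2), through the absence of rigidity at $\ell_0$,
and through the sign of the coefficient $\kappa$ in Appendix~\ref{app:fourth}.

\item Theorems~\ref{thm:finite} and~\ref{thm:geometry} concern the proper colorings of the unperturbed hypergraph, on the exponential scale. We do not prove that the overlap of two
uniform colorings converges in law. Nor do we prove that the law in Theorem~\ref{thm:order} is unique, or that it has a density inside its support.

\item The width $\eps_0$ is not explicit, and the argument needs small magnetizations. It gives no information near the colorability threshold, where the instability
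of~\cite{GDSZ} was found and where frozen variables are expected.
\end{itemize}
It would be interesting to know whether infinitely many steps are needed up to the colorability threshold, and for the threshold itself. For $K=4$ one would also like to know
whether the high overlap 1RSB branch of~\cite{GDSZ} opens a gap in the overlaps at some larger degree.

\appendix

\section{Colorings close to the Kesten--Stigum threshold}
\label{app:graph}

In this appendix, ``near $(\ell_0,\infty)$'' means that $\ell-\ell_0\ge0$ is small enough and $\beta<\infty$ is large enough.

\subsection{Local statistics}

We use the whitening process, as in~\cite{MR}. Let $F_0(\sigma)$ contain all vertices. Let $v\in F_{k+1}(\sigma)$ if $v$ lies in a hyperedge whose other vertices all have color $-\sigma_v$ and
belong to $F_k(\sigma)$. In the broadcast process of (F2), the root is in $F_k$ with probability $y_k$, where
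\[
y_0=1,\qquad y_{k+1}=1-\exp\Big(-\frac{2^{K-1}-1}{K-1}\,y_k^{K-1}\Big).
\]
On $(0,1]$ we have $\sum_{i\le3}y^i/i\ge\frac{11}6y^2>\frac32y^2$ and $\sum_{i\le6}y^i/i\ge\frac{49}{20}y^3>\frac73y^3$. Indeed the ratios of these sums to $y^2$ and $y^3$ are
convex, with negative derivative at $1$. Both sums are below $-\ln(1-y)$, so there is no positive fixed point. Thus $y_k\to0$. Since $y_{k+1}\le3y_k^2$, the decay is doubly exponential.

Call a vertex \emph{good} if its ball of radius $2k$ is a hypertree with all degrees at most $D$. For a good $v$, let $b_v(\sigma)$ be the Gibbs mean of $\sigma_v$ given the spins at distance at least $k$.
For other vertices let $b_v(\sigma)=\sigma_v$.

\begin{lemma}
\label{lem:local}
For all $k$ and $\eta>0$ there are $D$ and $\gamma>0$ such that the following holds near $(\ell_0,\infty)$. W.h.p., the configurations with $|F_k|>(y_k+\eta)N$ or
$\sum_v|b_v|>(\sqrt{x_k}+\eta)N$ have total weight at most $e^{N(\prs-\gamma)}$.
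\end{lemma}

\begin{proof}
This is the planting argument of~\cite{AC}. We bound the expected weight and use Markov's inequality. Every $\sigma$ has expected weight $O(2^{-N}e^{N\prs})$. So we can discard those whose
magnetization exceeds a small constant in absolute value. For the other $\sigma$, weighting by $e^{-\beta\Ha(\sigma)}$ leaves the hyperedges independent. The colored neighborhood of a uniform vertex is then
close in law to the broadcast process of (F2).

For $D$ large, the averages over $v$ of $|b_v|$ and of $1\{v\in F_k\text{ or $v$ is not good}\}$ thus have means at most $\sqrt{x_k}+\eta/2$ and $y_k+\eta/2$.
Both summands equal one at vertices that are not good. Changing a hyperedge therefore affects a number of summands bounded in terms of $k$ and $D$. McDiarmid's inequality concludes the proof.
\end{proof}

\subsection{Repairing an almost proper coloring}

\begin{lemma}
\label{lem:repair}
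There are $k$ and $\eta_0>0$ with the following property. For every $\eta>0$ there is $\zeta>0$ such that, for each $\ell\le\ell_0+1$, w.h.p.\ every $\sigma$ with
$|F_k(\sigma)|\le(y_k+\eta_0)N$ and $\Ha(\sigma)\le\zeta N$ is within Hamming distance $\eta N$ of a proper coloring.
\end{lemma}

\begin{proof}
We work in the factor graph, whose nodes are the vertices and the hyperedges. The \emph{excess} of a set of nodes is the number of links it spans minus its size. We use two properties that hold w.h.p.
First, for fixed $\xi\in(0,1)$, every set of $i\le e^{-C/\xi}N$ nodes has excess at most $\xi i$. Indeed, the expected number of exceptions of size $i$ is at most $(C'(i/N)^\xi)^i$. Second, the degrees are uniformly
integrable. So for a fixed radius, the neighborhood of any set of $\zeta N$ nodes is a fraction of the graph that tends to zero with $\zeta$.

\emph{Closure.} We enlarge the bad region as in~\cite{Luczak}. Put $i_0=4k+6$ and $\xi=1/(20i_0)$. Start with the set $S$ made of $F_k(\sigma)$, the monochromatic hyperedges and their vertices. Let $s_0$ be its size, which we may assume positive.
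As long as some set of at most $i_0$ nodes would increase the excess of $S$, add it to $S$, together with the vertices of its hyperedges.

After $2s_0$ steps, $S$ would have excess at least $s_0$ and size at most $(1+10i_0)s_0$. This contradicts the first property if $(1+10i_0)s_0\le e^{-C/\xi}N$. Since $y_k$ decays doubly exponentially, this
inequality holds for a large $k$ and small $\eta_0,\zeta$. So the process stops with $|S|\le e^{-C/\xi}N$. A node at distance $i\in[1,2k+3]$ from $S$ then has only one neighbor at distance at most $i$. Otherwise two shortest paths to $S$ would give a set
that increases the excess. Thus, up to this distance, the factor graph consists of trees hanging from the vertices of $S$.

\emph{Inside $S$.} By the bound on the excess, any $i$ hyperedges of $S$ cover at least $\omega i$ vertices, where $\omega=K-5/4$. The fractional form of Hall's theorem gives weights $\lambda(v,e)\ge0$, for $v\in e\in S$, with
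$\sum_{v}\lambda(v,e)=\omega$ and $\sum_{e}\lambda(v,e)\le1$. We run a local search in the spirit of~\cite{MT}. While some hyperedge $e$ of $S$ is monochromatic, select it and flip one vertex $v\in e$, chosen with
probability $\lambda(v,e)/\omega$.

Let $g(e)$ be the expected number of selections of $e$ up to a given time, and let $g_0$ indicate the hyperedges that are monochromatic at the start. Each new violation of $e$ requires a flip made for another hyperedge. Hence
\[
g(e)\le g_0(e)+\sum_{v\in e}\sum_{e'\ne e}\frac{\lambda(v,e')}{\omega}\,g(e').
\]
The matrix on the right has row sums at most $(K-\omega)/\omega\le5/7$. Therefore $g(e)\le\frac72(5/7)^i$ if $e$ is at distance at least $2i$ from the monochromatic hyperedges. The search stops almost surely.
Taking $i$ large and then $\zeta$ small, we see that in some run it flips an arbitrarily small fraction of the $N$ vertices.

\emph{Outside $S$.} A vertex $v\notin F_i(\sigma)$ of a hanging tree can be flipped, together with descendants at most $i-1$ generations below it, so that no hyperedge below $v$ is monochromatic. Indeed, a child hyperedge that becomes
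monochromatic contains a child outside $F_{i-1}(\sigma)$, to which we apply induction. For $i=1$ there is no such hyperedge. For each hyperedge outside $S$ that the search has made monochromatic, apply this with $i=k$ to one of its vertices
outside $S$. The result is a proper coloring. The new flips lie within distance $2k$ of the earlier ones, so the total is at most $\eta N$ when $\zeta$ is small.
\end{proof}

\begin{lemma}
\label{lem:entropy}
For $\ell-\ell_0\ge0$ small, $N^{-1}\ln Z_N(\infty)\to s(\ell)>0$ in probability, and $s(\ell)\to\prs(\ell_0,\infty)$ as $\ell\downarrow\ell_0$. Moreover there is $\gamma>0$ such that, for every $\eta>0$ and all large
$\beta$, w.h.p.\ all but $e^{-\gamma N}$ of the Gibbs mass lies within distance $\eta N$ of proper colorings.
\end{lemma}

\begin{proof}
Note that $\prs(\ell_0,\infty)>0$. Apply Lemma~\ref{lem:local} with the $k$ and $\eta_0$ of Lemma~\ref{lem:repair}, and call the resulting constant $\gamma_1$. We may take it smaller than $\prs$ near $(\ell_0,\infty)$. Suppose that
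\begin{equation}
\phi(\ell,\beta)\ge\prs(\ell,\beta)-\gamma_1/2 .
\label{eq:suppose}
\end{equation}
Then w.h.p.\ the configurations with $|F_k|>(y_k+\eta_0)N$ have Gibbs mass at most $e^{-\gamma_1N/3}$. Those with $\Ha>N/\beta$ have mass at most $(2/e)^N$. By Lemma~\ref{lem:repair}, all the others are within
distance $\eta(\beta)N$ of a proper coloring, where $\eta(\beta)\to0$. There are at least $Z_N(\beta)/2$ of them, so w.h.p.
\begin{equation}
N^{-1}\ln Z_N(\infty)\ge\phi(\ell,\beta)-h(\eta(\beta))-o(1).
\label{eq:count}
\end{equation}
By (F2), $\phi(\ell,\beta)\ge\prs(\ell_0,\beta)-\beta(\ell-\ell_0)/K$. Take $\beta$ large and then $\ell-\ell_0$ small. Then \eqref{eq:suppose} holds, and the right side of \eqref{eq:count} is as close as we wish to $\prs(\ell_0,\infty)$.
Since $Z_N(\beta)\ge Z_N(\infty)$, inequality \eqref{eq:suppose} now holds for all large $\beta$ on one fixed interval of $\ell$. Letting $\beta\to\infty$ in \eqref{eq:count} completes the proof.
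\end{proof}

\subsection{Smallness of the overlap}

\begin{lemma}
\label{lem:overlap}
For every $\eta>0$ there is $\gamma>0$ such that the following holds near $(\ell_0,\infty)$. W.h.p., for every $\sigma'$, the set $\{\sigma:|R(\sigma,\sigma')|>\eta\}$ has Gibbs mass at most $e^{-\gamma N}$.
\end{lemma}

\begin{proof}
By (F2) choose $k$ with $\sqrt{x_k}\le\eta/4$. By Lemmas~\ref{lem:local} and~\ref{lem:entropy}, the configurations with $\sum_v|b_v|>\eta N/2$ have exponentially small mass. Split the good vertices into $J=J(k,D)$ classes, so that
vertices in one class are at distance at least $2k$. Fix a class, and condition on the spins at distance at least $k$ from it. The spins of the class are then independent, with means $b_v$. By Hoeffding's inequality, the sum of
$\sigma'_v(\sigma_v-b_v)$ over the class exceeds $\eta N/(2J)$ in absolute value with probability at most $2e^{-\eta^2N/(8J^2)}$. Summing over the classes proves the claim.
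\end{proof}

\begin{lemma}
\label{lem:small}
For every $\delta_1>0$ the following holds near $(\ell_0,\infty)$. If $\limsup_j\cP_\beta(\pi_j)\le\prs$ and $\hat\pi_j\sim\pi_j$, then $\limsup_j\int_0^1q_j^2\,du\le\delta_1$.
\end{lemma}

\begin{proof}
Add ${\rm Poisson}(\xi N/K)$ soft hyperedges with $c=1/2$, and let $\phi^\xi$ be the limit inferior of the free entropy density. Let $\cC'$ be \eqref{eq:C} with $c=1/2$, and let $\cC'_0=\ln(1-2^{-K})$ be its value at $\mu=0$.
Each soft hyperedge changes $\ln\av{\Zv}$ by at most $\ln2$. So \eqref{eq:interp} gives
\begin{align*}
\phi^\xi&\le\cP(\pi_j)+\xi\,\cC'(\hat\pi_j,\pi_j,\dots,\pi_j)-\xi\frac{K-1}K\cC'(\pi_j,\dots,\pi_j)+C\xi^2\\
&\le\prs+\frac\xi K\cC'(\pi_j,\dots,\pi_j)+C\xi^2+o(1).
\end{align*}
By convexity $\sum_sP_T(s)^K\ge2^{n(1-K)}$, and for $n=2$ this sum is at least $4^{1-K}(1+q(T_{12})^2)$. Hence $\cC'(\pi,\dots,\pi)\le\cC'_0-c_1\int q^2$, with $c_1=4^{1-K}/8$.

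For a lower bound, take $\gamma$ from Lemma~\ref{lem:overlap} and $\xi<\gamma$, and add the soft hyperedges one at a time. W.h.p.\ they change Gibbs probabilities by a factor at most $e^{\gamma N/2}$. So at each stage the overlap of two samples is at most $\eta$ in absolute value, with probability $1-o(1)$.
For $i\ge1$ uniform vertices, the Gibbs mean of the product of their spins has mean square $\E\av{R^i}\le\eta+o(1)$. Each new hyperedge thus contributes at least $\cC'_0-C\sqrt\eta-o(1)$, and
$\phi^\xi\ge\phi+\frac\xi K(\cC'_0-C\sqrt\eta)$. The two bounds give
\[
c_1\limsup_j\int q_j^2\le C\sqrt\eta+C\xi+K(\prs-\phi)/\xi .
\]
Choose $\eta$, then $\xi$, and then use $\phi\ge s(\ell)$ and Lemma~\ref{lem:entropy}.
\end{proof}

\section{Regularity of minimizing sequences}
\label{app:regular}

We prove Proposition~\ref{prop:regular}. We may assume that $\delta$ is small in terms of $A$. Here $\beta$ is fixed, and $\pi^{[k]}$ is the $k$-th iterate of the cavity map.

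\emph{The cavity equation.} Since $|\ln\av{\Zv}|\le\beta d$ and $|\ln\av{\Ze}|\le\beta$, the second derivative of $\cP$ along any mixture is bounded in terms of $\beta$. Mixing $\pi_j$ with $\hat\pi_j$ does not increase the depth.
So \eqref{eq:first} and minimality give $\cE(\pi_j)\to0$. As $(P-\hat P)_+^K\le(\hat P-P)^2P^{K-2}$, this implies $\hat\pi_j\sim\pi_j$. For fixed $d$ the series \eqref{eq:series} converge geometrically. Therefore $\pi_j\sim\pi'_j$ implies
$\hat\pi_j\sim\hat\pi'_j$ and $\cP(\pi_j)-\cP(\pi'_j)\to0$. In particular $\pi_j^{[k]}\sim\pi_j$ for each $k$. It suffices to find $k$ such that $\pi_j^{[k]}$ is regular for large $j$.

\emph{The second moment.} By repeated use of (C2), $\pi^{[k]}$ is obtained from a Galton--Watson hypertree of depth $k$ whose boundary sites carry $\pi$. Let $Z(s)$ and $\mu_{\rm o}(s)$ be its partition function and root
magnetization with boundary spins $s$. Include the boundary spins in the average $\av{\cdot}$. Jensen's inequality gives
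\[
\E(\mu^{[k]})^2\le\E\frac{\av{Z(s)\mu_{\rm o}(s)^2}}{\av{Z(s)}} .
\]
For a nonempty set $S$ of boundary sites, $\E\av{\prod_{i\in S}s_i}^2=\int q^{|S|}$. So as $\int q^2\to0$, the law of $s$ under $\av{\cdot}$ becomes uniform, in probability. The ratio is at most one, and every hypertree is colorable.
As $\int q^2\to0$ and $(\ell,\beta)\to(\ell_0,\infty)$, the right side therefore tends to $x_k$. Choose $k_0$ with $x_{k_0}<\delta/2$. Lemma~\ref{lem:small} applies to every iterate of $(\pi_j)$. Hence, near $(\ell_0,\infty)$ and for each $k\ge k_0$,
we have $\E(\mu_j^{[k]})^2\le\delta$ for large $j$.

\emph{The tails.} For $y\ge2$ put $M_y(\pi)=\E(\Lambda\wedge y)^A$. Let $U_*$ be a median of $U$ under $\av{\cdot}$. If $U_*\ge y$, then $\av{(U\wedge y)^{A+1}}\ge y^A$. If $U_*<y$, then
$1/\av{\Zv}\le2U_*\le4\av{U\wedge y}$. Using $\hat\Lambda\le2U$ and $\Zv\le1$, we get in both cases
\[
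M_y(\hat\pi)=\E\frac{\av{\Zv(\hat\Lambda\wedge y)^A}}{\av{\Zv}}\le2^{A+2}\E(U\wedge y)^{A+1}\le2^{A+2}\exp\Big(\ell\big[\E(\Lambda\wedge y)^{(A+1)/2}\big]^2\Big).
\]
The last step bounds the minimum of two numbers by their geometric mean. Let
\[
M_*=2^{A+2}\exp\big((\ell_0+1)(3^{(A+1)/2}+1)^2\big).
\]
Suppose that $M_y(\pi)\le2M_*$ and $\E\mu^2\le\delta$. Then $\mathbb{P}(\Lambda>3)\le9\delta$, so H\"older's inequality gives $\E(\Lambda\wedge y)^{(A+1)/2}\le3^{(A+1)/2}+1$. Hence $M_y(\hat\pi)\le M_*$.

Multiplying $y$ by $2^{1/A}$ at most doubles $M_y$. By induction on $k$, we have $M_y(\pi_j^{[k_0+k]})\le M_*$ for $y=2^{1+k/A}$ and large $j$. Finally, every image of the cavity map satisfies $\Lambda\le2e^{\beta d}$, with $d$ Poisson.
So $\E\Lambda^A\le M_y+1$ once $y$ is large in terms of $\beta$. This proves the proposition with $M=M_*+1$.

\section{Control of the multi-overlaps}
\label{app:cone}

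\subsection{Many replicas}

\begin{lemma}
\label{lem:many}
There are $B$ and $n_0$, depending only on $K$, such that for $A>4B$, small $\delta$, regular $\pi,\pi'$ and $p\in\{2,4\}$,
\[
H_n^{(p)}(\hat\pi,\hat\pi')\le2^{-4}n^B\dist_p(\pi,\pi')^p\qquad(n\ge n_0).
\]
\end{lemma}

\begin{proof}
Fix $d$ and change the outer sites from $\pi$ to $\pi'$ one at a time. We compare the joint laws of the ancestor depths and the central spins of $n$ samples from the tilted measure. The point is that these samples can be generated
with only about $n/2$ queries to any given site.

Let $i$ be the site that changes. Let $G(\sigma)$ be the product of the factors of $W(\sigma)$ that do not involve $i$. Let $g(\sigma)=c\prod_{i'}p_{i'}(\sigma,\alpha)$, over the other outer sites of its hyperedge. A state $\alpha$ with
central spin $\sigma$ has weight
\[
w_\alpha\big[f_0(\sigma)+f_1(\sigma)p_i(-\sigma,\alpha)\big],\qquad f_0=G(1-g),\quad f_1=Gg .
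\]
Put $F_0=f_0(+)+f_0(-)$ and $F_1=\max f_1$, and run two independent Poisson processes in time. The first outputs $(\alpha,\sigma)$ at rate $w_\alpha f_0(\sigma)$. The second \emph{queries} $\alpha$ at rate $w_\alpha F_1$. A query draws
$\tau$ from $p_i(\cdot,\alpha)$ and outputs $(\alpha,-\tau)$ with probability $f_1(-\tau)/F_1$. The first $n$ outputs have the required law.

These outputs depend on site $i$ only through the first $\nu$ queries, where $\nu$ is the number of queries before the $n$-th point of the first process. The queried states and $\nu$ are independent of site $i$. Let $T^k$ be the genealogy of the first $k$ queries, and
let $\psi(T)=\sum_s|P_T^{1/p}-P_T'^{1/p}|^p$. By data processing, the divergence caused by the change is at most $\E\psi(T^\nu)$. Also $\psi(T^k)$ increases with $k$. By (C2) for the tilt $F_1$, we have $\E\psi(T^k)=H_k^{(p)}(\pi,\pi')$.

Given the weights and marks, $\nu$ is independent of the queried states. It is a sum of $n$ independent geometric variables with mean
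\[
\Theta=\av{F_1}/\av{F_0}\le\av{F_1/F_0}_1 ,
\]
where $\av{\cdot}_1$ is the average tilted by $F_1$. By (C2), the relabeled marks are independent of the tilted weights and of the queried states. So, conditionally on the genealogy of all the queries,
the mean of $(\Theta-\frac12)_+^{2B}$ is at most
\[
\E\av{(F_1/F_0-\tfrac12)_+^{2B}}_1\le\big\|(F_1/F_0-\tfrac12)_+^{2B}\big\|_2\,\|1/F_1\|_2 .
\]
Let $e_d$ be the supremum of the right side over regular sites. When all magnetizations vanish, $F_1/F_0=g/(2-2g)\le\frac12$. In general $F_1/F_0\le\Lambda_{i'}$ and $1/F_1\le4U\max_{i'}\Lambda_{i'}$. Since $A>4B$, it follows that $e_d\le C^{d}$,
and that $e_d\to0$ as $\delta\to0$ for fixed $d$.

The central moment of order $2B$ of a sum of $n$ geometric variables is at most $C_Bn^B(1+\Theta)^{2B}$. Hence the conditional mean of $(\nu/n-\frac12)_+^{2B}$ is at most $C_B(n^{-B}+e_d)$, where $C_B$ depends only on $B$.
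The conditional probability that $\nu>\frac34 2^kn$ is then at most $C_B2^{-2Bk}(n^{-B}+e_d)$, for every $k\ge0$. Splitting $\nu$ into these dyadic ranges gives
\[
\E\psi(T^\nu)\le\big[(3/4)^B+C_B(n^{-B}+e_d)\big]n^B\dist_p(\pi,\pi')^p .
\]
The triangle inequality over the $L$ changes costs a factor $L^p\le L^4$, and we can average over $d$ by convexity. Choose $B$ so that $\E L^4(3/4)^B\le2^{-6}$. Then choose $n_0$ so that $C_B\E L^4n_0^{-B}\le2^{-6}$, and $\delta$ so that
$C_B\E[L^4e_d]\le2^{-6}$.
\end{proof}

Since $H_n^{(2)}$ increases with $n$, this proves Proposition~\ref{prop:cone}(i).

\subsection{A bounded number of replicas}

\begin{lemma}
\label{lem:few}
For regular $\pi,\pi'$ and $n<A-B$,
\[
\big\|\hat Q'^{(n)}-\hat Q^{(n)}-\lambda_n(Q'^{(n)}-Q^{(n)})\big\|_4\le o_\delta(1)\dist_4(\pi,\pi'),\qquad\lambda_n=\ell(K-1)(-\theta)^n .
\]
\end{lemma}

\begin{proof}
Change the sites one at a time in the second series of \eqref{eq:series}. This gives $L$ terms, each with one argument $D_{T'}$. By \eqref{eq:Gamma}, \eqref{eq:multi} and \eqref{eq:chi}, the contribution of a given pair $(k,d)$ has $L^4$ norm at most
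$CLM^d(k+1)^{n-1-A+B/4}\dist_4(\pi,\pi')$. This is summable in $k$ and integrable in $d$. By \eqref{eq:Pbounds}, we may then replace the other arguments by the uniform law, with error $o_\delta(1)\dist_4(\pi,\pi')$.

Let $\tau$ be the spin at the remaining site, and put $Z_0=(1-c2^{1-K})^d$. Averaging over the other spins turns $W(\sigma)$ into $Z_0(1-\theta\sigma\tau)$. So $y$ becomes $1-Z_0$ and $z$ becomes $-\theta Z_0\tau$. The sum over $k$ is
\[
\sum_k\binom{n+k-1}k(1-Z_0)^k(-\theta Z_0)^n\,(Q'^{(n)}_T-Q^{(n)}_T)=(-\theta)^n(Q'^{(n)}_T-Q^{(n)}_T).
\]
Finally $\E L=\ell(K-1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cone}(ii)]
Take $A_0=n_0+4B+1$ and write $\dist_4=\dist_4(\pi_j,\pi'_j)$. We have $\lambda_1<0$, and $|\lambda_n|\le1/2$ for $n\ge3$. By Lemma~\ref{lem:few} and the hypothesis,
\begin{equation}
\|Q'^{(n)}_j-Q^{(n)}_j\|_4\le o_\delta(1)\dist_4+o(\eps_j^{1/4})\qquad(n<A-B,\ n\ne2).
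\label{eq:low}
\end{equation}
For $n<n_0$ and small $\delta$, all spin probabilities exceed $2^{-n-1}$. Fourier inversion and \eqref{eq:low} then give
\[
H_n^{(4)}(\pi_j,\pi'_j)^{1/4}\le\tfrac12C_0\|q'_j-q_j\|_4+\tfrac12\dist_4+o(\eps_j^{1/4}),
\]
where $C_0$ depends only on $n_0$. For each $n\ge n_0$, Lemma~\ref{lem:many} and the triangle inequality give
\[
\big(n^{-B}H^{(4)}_n(\pi_j,\pi'_j)\big)^{1/4}\le\tfrac12\dist_4+o(\eps_j^{1/4}).
\]
The error is uniform in $n$, because $n^{-B}H_n^{(4)}\le2n^{2-B}\eps_j$. Taking the supremum over $n$ proves \eqref{eq:cone1}. Inserting it in \eqref{eq:low} proves \eqref{eq:cone2}.
\end{proof}

\section{The fourth derivative}
\label{app:fourth}

We prove \eqref{eq:fourth}. By \eqref{eq:Gamma} and \eqref{eq:multi}, the first series in \eqref{eq:series} can be differentiated term by term. The star contributes to $f''''(t)$ the quantity
\begin{equation}
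-\sum_{n\ge1}\frac1n\,\E\sum_{(i_1,\dots,i_4)}Y_{0,n}.
\label{eq:f4}
\end{equation}
The inner sum runs over ordered quadruples of distinct sites. These carry $D_T=P_T^1-P_T^0$, and the other sites carry the spin law of the mixture. The hyperedge term is treated in the same way. It contributes only for $K=4$.

\subsection{Reduction to the overlap}

By \eqref{eq:multi}, \eqref{eq:chi} and \eqref{eq:cone1}, the terms with $n>n_1$ are bounded in total by
\[
C'\big(C_0^4\eps g^4+o(\eps)\big)\sum_{n>n_1}n^{B-1}\E[L^4\Gamma_{n,d}],
\]
where $C'$ is absolute. By \eqref{eq:Gamma} and dominated convergence, the limit superior of the last sum as $\delta\to0$ is at most
$\sum_{n>n_1}n^{B-1}\E[L^4(1-(3/4)^d)^{n/2}]$. This is the tail of a convergent series that does not involve $A$ or $M$. So there is $n_1$, depending only on $K$, such that for small $\delta$ the tails of the star and hyperedge terms together are at most
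$\eps g^4/4+o(\eps)$. We enlarge $n_1$ once more below, and then fix $A=A_0+n_1$.

For $n\le n_1$, replace the laws of the other sites by the uniform law. Also replace $D_T$ by its Fourier component of degree two,
\[
D^\circ_T(s)=2^{-n}g\sum_{a<b}1\{T_{ab}\in I\}\,s_as_b .
\]
By \eqref{eq:Pbounds}, \eqref{eq:cone1}, \eqref{eq:cone2} and H\"older's inequality, the total error is at most $o_\delta(1)\eps g^4+o(\eps)$.

After averaging over the other spins, $y$ becomes $1-Z_0(1+V)$, where
\[
V=\sum_{i<i'\le4}a_{ii'}s_is_{i'}+a_0s_1s_2s_3s_4 .
\]
Let $v_k$ be the mean over $T$ of the integral of $V(s^1)\cdots V(s^k)$ against $D_T^\circ$ at each of the four sites. A monomial contributes only if each site appears in exactly two replicas. Hence $v_k=0$ unless $k\in\{2,3,4\}$, and
$|v_k|$ is at most an absolute constant times $\eps g^4$. For a given quadruple, the $n$-th term of \eqref{eq:f4} has become
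\[
-\frac1n\sum_{k=2}^4\binom nk(1-Z_0)^{n-k}(-Z_0)^kv_k .
\]
If $n_1$ is large in terms of $K$, extending these terms to all $n$ costs at most $\eps g^4/4$. Since $\sum_n\frac1n\binom nk(1-Z_0)^{n-k}Z_0^k=\frac1k$, their sum is $-v_2/2+v_3/3-v_4/4$.

\subsection{The leading coefficient}

Put $b_1=a_{12}a_{34}$, $b_2=a_{13}a_{24}$, $b_3=a_{14}a_{23}$ and $\Sigma=b_1b_2+b_2b_3+b_3b_1$. Listing the monomials gives
\begin{align*}
v_2&=g^4a_0^2\,\mathbb{P}(T_{12}\in I),\\
v_3&=6g^4a_0(b_1+b_2+b_3)\,\mathbb{P}(T_{12},T_{13}\in I),\\
v_4&=6g^4(b_1^2+b_2^2+b_3^2)\,\mathbb{P}(T_{12},T_{34}\in I)+24g^4\Sigma\;\mathbb{P}(T_{12},T_{23},T_{34},T_{41}\in I).
\end{align*}
Fix $m\in I$. Up to $O(\eps^2)$, each of these events requires the last merger, and no other, to fall in $I$. We evaluate its density at $m$ by \eqref{eq:density}. For three samples, a triple merger has density $m/2$, and the merger of a given pair with the remaining
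sample has density $(1-m)/2$. For four samples the densities are $m^2/3$ for four singletons, $m(1-m)/6$ for a given pair and two singletons, and $(1-m)^2/6$ for two given pairs. Up to $O(\eps^2)$, the four probabilities are thus $\eps$ times
\[
1,\qquad\frac12,\qquad\frac{m^2}3+\frac{4m(1-m)}6+\frac{2(1-m)^2}6=\frac13,\qquad\frac{m^2}3+\frac{2m(1-m)}6+\frac{(1-m)^2}6=\frac{1+m^2}6 .
\]
It follows that
\begin{equation}
-\frac{v_2}2+\frac{v_3}3-\frac{v_4}4=-\frac{\eps g^4}2\big[(a_0-b_1-b_2-b_3)^2+2m^2\Sigma\big]+O(\eps^2).
\label{eq:square}
\end{equation}

The normalized factor of a hyperedge is $1-\theta\sum_Ss_S$, summed over its nonempty even subsets. Averaging over the central spin gives the coefficients below, where $\bar L=\ell(K-1)$. The weight is the expected number of ordered quadruples.
In the last row it includes the prefactor in \eqref{eq:P}.
\[
\begin{array}{l|c|c|c}
\text{sites per hyperedge}&\text{weight}&a_0&(b_1,b_2,b_3)\\\hline
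1+1+1+1&\bar L^4&\theta^4&(\theta^4,\theta^4,\theta^4)\\
2+1+1&6(K-2)\bar L^3&-\theta^3&(-\theta^3,\theta^4,\theta^4)\\
2+2&3(K-2)^2\bar L^2&\theta^2&(\theta^2,\theta^4,\theta^4)\\
3+1\quad(K=4)&8\bar L^2&\theta^2&(-\theta^3,-\theta^3,-\theta^3)\\
\text{term }\Ze\quad(K=4)&-6\bar L&-\theta&(\theta^2,\theta^2,\theta^2)
\end{array}
\]
Let $\kappa(m)$ be the weighted sum of the square brackets in \eqref{eq:square}. At $(\ell_0,\infty)$ we have $\bar L=\theta^{-2}$, and
\begin{align*}
\kappa(m)={}&4+6m^2+6(K-2)\big[4\theta^2+2m^2(\theta^2-2\theta)\big]+3(K-2)^2\big[4\theta^4+2m^2(\theta^4+2\theta^2)\big]\\
&+2(K-3)\big[(1+3\theta)^2+6m^2\theta^2\big].
\end{align*}
For $K=3$ and $\theta=1/3$ this is $(184+20m^2)/27$. For $K=4$ and $\theta=1/7$ it is $(21804+2082m^2)/2401$. By continuity, for small $\eps_0$ and large $\beta_0$,
\begin{equation}
\kappa(m)\ge4\qquad\text{for all }m\in[0,1].
\label{eq:kappa}
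\end{equation}
The main term of $f''''(t)$ is therefore at most $-2\eps g^4+O(\eps^2)$. For small $\delta$ the three errors above add up to at most $\eps g^4+o(\eps)$. This proves \eqref{eq:fourth}.

\end{document}
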